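\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ltwo}{\mathbb{L}^2(\Omega)}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Fisher Scoring With a Time Varying Parameter:\\ A Sharp Threshold for Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lanconelli and Lauria proved that stochastic gradient ascent on a smooth, strongly concave log-likelihood tracks any parameter with bounded increments, and suggested an extension to Newton-score updates. We determine how far that extension holds when the score is scaled by a decreasing function of the Fisher information at the current estimate. In dimension at least two we find, up to one endpoint, all constant learning rates for which the explicit or the implicit scaled recursion has bounded mean-square error in every model of their class. With inverse Fisher scaling, the explicit recursion has such a rate if and only if the condition number is below $3+2\sqrt2$. Above this value, one correctly specified model and one bounded parameter path make its mean-square error unbounded for every learning rate. In the same model, for each small learning rate $\alpha$, a drift of size $O(\alpha)$ makes both recursions diverge exponentially with probability one.
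\end{abstract}

\section{Introduction}

A parameter that drifts over time is commonly estimated by moving the current estimate along the score of the latest observation. Lanconelli and Lauria \cite{LL} justify this for independent observations whose negative log-likelihood has Hessian between $\ell I_d$ and $LI_d$. Whatever the condition number $\kappa=L/\ell$, and whatever the bound on the increments of the parameter, a suitable learning rate keeps the mean-square error bounded. Related bounds for general stochastic objectives appear in \cite{Cutler}.

In score driven models \cite{Creal} the score is usually multiplied by the inverse Fisher information at the current estimate, or by its square root. The first choice is the natural gradient of \cite{Amari}, recently advocated for non-stationary data in \cite{Urettini}. The introduction of \cite{LL} states, without proof and without fixing a scaling, that the tracking argument carries over to the Newton-score update of \cite{Blasques} if the coefficient of the score is well chosen. For a scalar parameter in a correctly specified model this is true. We ask whether it is true for a vector.

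The known results are encouraging. The stability and error bounds of \cite{Donker} allow a learning rate matrix, provided it is static. The implicit filter of \cite{Lange} is stable for concave log-likelihoods at all learning rates, when the trajectories being compared use the same matrix. For a scaling that depends on the state, the closest work is \cite{dePunder}. It shows that a small step with any positive definite scaling lowers the expected Kullback--Leibler divergence, unless the expected score vanishes. It also shows that the one-step mean-square guarantee of \cite{Gorgi} severely restricts the scaling. Neither fact decides the long run behaviour, since a static matrix can also increase the Euclidean error in one step and still track. The divergences simulated in \cite{Donker} concern explicit filters with scores that are not Lipschitz.

We show that the answer is negative, under all the assumptions of \cite{LL}, and we locate the threshold. Take $d\ge2$ and inverse Fisher scaling, and call a learning rate $\alpha$ \emph{safe} if the mean-square error is bounded for every model and path allowed by those assumptions. Apart from the endpoints, which we leave undecided, $\alpha>0$ is safe exactly when
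\begin{align*}
\text{explicit recursion:}\quad &\alpha<\frac2\kappa\ \ (\kappa\le3),\qquad \alpha<\frac{6\kappa-\kappa^2-1}{4\kappa}\ \ (\kappa>3);\\
\text{implicit recursion:}\quad &\alpha>\frac{\kappa^2-6\kappa+1}{4\kappa}.
\end{align*}
Thus for $\kappa>3+2\sqrt2$ the explicit recursion has no safe rate, and the implicit one fails when its rate is too \emph{small}. In this range no constant matrix in place of $\alpha$ rescues the explicit recursion. The true parameter stays bounded in our examples, so even a constant estimator has bounded error. As in the main theorem of \cite{LL}, the recursions are unprojected and have no mean reversion.

The constant $3+2\sqrt2$ is classical in the study of positivity of $SH+HS$ for positive definite $S$ and $H$ \cite{Strang,Nicholson}. The idea of destabilizing a stable linear system by rotating its coefficients is also classical \cite{MY}. The difficulty here is that the matrices cannot be chosen freely. The scaling and the Hessian must come from a single family of probability densities, and the parameter path is fixed in advance, so it cannot react to the random estimate. We use a two-stage Gaussian experiment in which the direction of the estimate locks on to the rotating parameter, much as an oscillator locks on to a signal \cite{Adler}. The key fact is that the most expanding phase is a stable one.

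Section 2 gives the assumptions, the theorems and their form for the usual scalings. Section 3 contains the proofs.

\section{Statement of the main results}

The observations $X_t\sim p(\cdot|\lambda_t^*)$, $t\in\mathbb N$, are independent vectors in $\R^m$, and $\{\lambda_t^*\}$ is a deterministic sequence in $\R^d$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\Ltwo}=\E[\|\cdot\|^2]^{1/2}$, and $\E_\lambda$ for expectation when $X\sim p(\cdot|\lambda)$. The constants $0<\ell<L$ are fixed. The first two assumptions are those of \cite{LL}.

\begin{assumption}[Curvature of the log-likelihood]\label{curv}
For every $x$, the map $\lambda\mapsto-\ln p(x|\lambda)$ is of class $C^2$ on $\R^d$, and its Hessian belongs to
$\mathcal H:=\{H=H^{\top}:\ell I_d\preceq H\preceq LI_d\}$.
\end{assumption}

\begin{assumption}[Bounded drift]\label{drift}
For some $K<\infty$ we have $\|\lambda^*_{t+1}-\lambda^*_t\|\le K$ for all $t$.
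\end{assumption}

\begin{remark}\label{fisher}
Taylor's formula and $\int p(x|\lambda+v)\,dx=1$ give
\[
e^{\ell\|v\|^2/2}\le\E_\lambda\big[e^{\langle v,\nabla_\lambda\ln p(X|\lambda)\rangle}\big]\le e^{L\|v\|^2/2}.
\]
Expanding at $v=0$ shows that the score is centred and that its covariance matrix, the Fisher information $\mathcal I(\lambda)$, belongs to $\mathcal H$.
\end{remark}

\begin{assumption}[Scaling]\label{scal}
The scaling matrix is $S(\lambda)=\psi(\mathcal I(\lambda))$, where $\psi:[\ell,L]\to(0,\infty)$ is continuous and strictly decreasing, and acts on the eigenvalues.
\end{assumption}

Given $\lambda_1\in\R^d$ and $\alpha>0$, the explicit and implicit recursions are
\begin{align}
\lambda_{t+1}&=\lambda_t+\alpha S(\lambda_t)\nabla_\lambda\ln p(X_t|\lambda_t),\label{ex}\\
\lambda_{t+1}&=\lambda_t+\alpha S(\lambda_t)\nabla_\lambda\ln p(X_t|\lambda_{t+1}).\label{im}
\end{align}
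Equation \eqref{im} is the first order condition of a strongly concave maximization, so it has a unique solution. A rate $\alpha$ is \emph{safe} if $\limsup_t\|\lambda_{t+1}-\lambda_t^*\|_{\Ltwo}<\infty$ whenever Assumptions \ref{curv} and \ref{drift} hold.

Put $s_-=\psi(L)$, $s_+=\psi(\ell)$, $\mathcal S=\{S=S^\top:s_-I_d\preceq S\preceq s_+I_d\}$ and
\[
h=\frac{L+\ell}2,\qquad a=\frac{L-\ell}{L+\ell},\qquad s=\frac{s_++s_-}2,\qquad b=\frac{s_+-s_-}{s_++s_-}.
\]
The critical learning rates are
\[
\alpha_I:=\frac{a^2+b^2-1}{hs(1-a^2)(1-b^2)},\qquad
\alpha_E:=\begin{cases}2/(Ls_+)&\text{if }a+b\le1,\\ -\alpha_I&\text{if }a+b>1.\end{cases}
\]
Let $M(S,H)=I_d-\alpha SH$ for \eqref{ex} and $M(S,H)=(I_d+\alpha SH)^{-1}$ for \eqref{im}, and set
\[
\Gamma:=\max\{\|M(S,H)\|:S\in\mathcal S,\ H\in\mathcal H\}.
\]

Our main example is a rough measurement of $\lambda$, followed by a second measurement in a direction determined by the first. For $d\ge2$ and an angle $\beta$, let $X=(Z,Y)$ with
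\begin{equation}\label{model}
Z\sim\mathcal N(\lambda,\ell^{-1}I_d),\qquad Y\,|\,Z\sim\mathcal N\big(\langle u(Z),\lambda\rangle,(L-\ell)^{-1}\big).
\end{equation}
Here $u(z)=(\cos(\beta+\arg z),\sin(\beta+\arg z),0,\dots,0)$, where $\arg z$ is the polar angle of $(z_1,z_2)$ and $\arg0=0$. The negative log-likelihood is quadratic in $\lambda$, with Hessian $\ell I_d+(L-\ell)u(Z)u(Z)^\top$, so Assumption \ref{curv} holds. The true parameter will move on a circle:
\begin{equation}\label{circle}
\lambda_t^*=R(\cos\omega t,\sin\omega t,0,\dots,0).
\end{equation}

\begin{theorem}\label{t1}
Let $d\ge2$, $\alpha>0$, and let Assumption \ref{scal} hold.
\begin{enumerate}[label=(\alph*)]
\item For \eqref{ex}, $\Gamma<1$ if $\alpha<\alpha_E$ and $\Gamma>1$ if $\alpha>\alpha_E$. For \eqref{im}, $\Gamma<1$ if $\alpha>\alpha_I$ and $\Gamma>1$ if $\alpha<\alpha_I$.
\item If $\Gamma<1$, then $\alpha$ is safe: under Assumptions \ref{curv} and \ref{drift},
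\[
\limsup_{t\to\infty}\|\lambda_{t+1}-\lambda_t^*\|_{\Ltwo}\le\frac{\Gamma K+\alpha s_+\sqrt{dL}}{1-\Gamma}.
\]
\item If $\Gamma>1$, then $\alpha$ is not safe, and $\Gamma$ is the worst-case growth rate. Namely, $\|\lambda_{t+1}-\lambda_t^*\|_{\Ltwo}=O(\Gamma^t)$ under Assumptions \ref{curv} and \ref{drift}, and for each $\gamma\in(1,\Gamma)$ there are $\beta,R,\omega$ such that, under \eqref{model}--\eqref{circle} and for every $\lambda_1$,
\[
\lim_{t\to\infty}\gamma^{-t}\,\E\|\lambda_{t+1}-\lambda_t^*\|=\infty.
\]
\end{enumerate}
In particular, \eqref{ex} has a safe learning rate if and only if $a^2+b^2<1$.
\end{theorem}

Beyond the threshold the failure takes three stronger forms.

\begin{theorem}\label{t2}
Let $d\ge2$, let Assumption \ref{scal} hold, and suppose that $a^2+b^2>1$. In (a) and (b) the model is \eqref{model} with $\cos2\beta=b$.
\begin{enumerate}[label=(\alph*)]
\item Let $R>0$ satisfy $a\big(1-\frac{2}{\ell R^2}\big)\ge\sqrt{1-b^2}$. There are $\nu\in\R$ and $c,\alpha_0>0$ such that, for all $0<\alpha\le\alpha_0$ and all $\lambda_1$, on the path \eqref{circle} with $\omega=\nu\alpha$ both \eqref{ex} and \eqref{im} satisfy
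\[
\liminf_{t\to\infty}\frac1t\ln\|\lambda_{t+1}-\lambda_t^*\|\ge c\alpha\qquad\text{almost surely.}
\]
\item There is one bounded path $\{\lambda_t^*\}$ on which \eqref{ex} satisfies
$\limsup_t\E\|\lambda_{t+1}-\lambda_t^*\|=\infty$ for every $\alpha>0$ and every $\lambda_1$.
\item Replace $\alpha$ in \eqref{ex} by any invertible $d\times d$ matrix $A$. There are a model satisfying Assumption \ref{curv} and a bounded path on which $\E\|\lambda_{t+1}-\lambda_t^*\|$ grows exponentially for every $\lambda_1$.
\end{enumerate}
\end{theorem}

A singular $A$ confines the estimates to a proper affine subspace, so it fails on a linear trend. The path in (a) has $K\le R|\nu|\alpha$. For the explicit recursion, the next result shows that this order of drift cannot be lowered. It also shows that canonical exponential families, which supply the examples of \cite{LL}, cannot display the failure in (a).

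\begin{theorem}\label{t3}
Let Assumptions \ref{curv}, \ref{drift} and \ref{scal} hold, and let $0<\alpha\le\ell s_-/(2L^2s_+^2)$. Suppose that
\[
K\le\frac{\ell s_-}{(\kappa-1)\sqrt L}\,\alpha,
\]
or that the model is an exponential family with natural parameter $\lambda$. Then \eqref{ex} satisfies $\limsup_t\|\lambda_{t+1}-\lambda_t^*\|_{\Ltwo}<\infty$.
\end{theorem}

\begin{remark}
The restriction $d\ge2$ is needed. For $d=1$ we have $\Gamma<1$ for all $\alpha<2/(Ls_+)$ in \eqref{ex} and for all $\alpha$ in \eqref{im}, and the proof of Theorem \ref{t1}(b) applies.
\end{remark}

\begin{remark}
Theorem \ref{t2}(a) is consistent with the one-step improvement in \cite{dePunder}. Far from the truth, a small update does lower the expected Kullback--Leibler divergence. But moving $\lambda_t^*$ rotates the expected Hessian, and this raises the divergence by an amount proportional to the squared error.
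\end{remark}

\begin{example}
With $\rho=s_+/s_-$, the condition $a^2+b^2<1$ reads $(\sqrt\kappa-1)(\sqrt\rho-1)<2$.
\begin{itemize}
\item For $S=\mathcal I^{-1}$ we have $b=a$ and $hs=1/(1-a^2)$, which gives the ranges displayed in the introduction. For instance, Theorem \ref{t2}(a) applies with $\ell=1$, $L=9$, $\cos2\beta=4/5$ and $R=3$.
\item For $S=\mathcal I^{-1/2}$, recursion \eqref{ex} has a safe rate if and only if $\kappa<x^4\approx11.44$, where $x$ is the real root of $x^3=x^2+x+1$.
\item For $S=(\mathcal I+\delta I_d)^{-1}$ with $\delta\ge0$, it has a safe rate if and only if
\[
\delta>\frac{L+\ell}{2}\left(\frac{L-\ell}{2\sqrt{\ell L}}-1\right).
\]
For large $\kappa$ this is about $L\sqrt\kappa/4$, so the damping must dominate the Fisher information itself.
\end{itemize}
\end{example}

\section{Proof of the main results}

\subsection{The constant $\Gamma$ and the upper bounds}\label{s1}

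Put $\tau=\alpha hs$. Fix a unit vector $v$ and matrices $H\in\mathcal H$, $S\in\mathcal S$, and let $q=Hv/h$ and $x=\|q\|$. Since $\|q-v\|\le a$, we have $x\in[1-a,1+a]$ and $2\langle v,q\rangle\ge x^2+1-a^2$. Similarly $\|Sq/s-q\|\le bx$. With $\Pi_\pm(x)=1\pm\tau(x^2+1-a^2)+\tau^2x^2$ it follows that
\begin{align*}
\|v-\alpha SHv\|&\le\|v-\tau q\|+\tau bx\le\sqrt{\Pi_-(x)}+\tau bx,\\
\|v+\alpha SHv\|&\ge\|v+\tau q\|-\tau bx\ge\sqrt{\Pi_+(x)}-\tau bx>0.
\end{align*}
Any two plane vectors of equal length are exchanged by a reflection. Hence, for each $x\in[1-a,1+a]$, either bound is attained in dimension two by $H=h(I_2+aJ_1)$ and $S=s(I_2+bJ_2)$ with suitable reflections $J_1,J_2$. In particular $\Pi_-\ge0$, and
\begin{equation}\label{gamma}
\Gamma=\max_x\big\{\sqrt{\Pi_-(x)}+\tau bx\big\}\ \text{ for \eqref{ex}},\qquad
\frac1\Gamma=\min_x\big\{\sqrt{\Pi_+(x)}-\tau bx\big\}\ \text{ for \eqref{im}}.
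\end{equation}
Let $Q(x)=1-2b/x+(1-a^2)/x^2$. Then
\begin{equation}\label{Q}
\Pi_\pm(x)-(1\pm\tau bx)^2=\tau x^2\big[\tau(1-b^2)\pm Q(x)\big].
\end{equation}
Denote by $Q_*$ the minimum of $Q$ on $[1-a,1+a]$. If $a+b>1$, it is attained at $x=(1-a^2)/b$ and equals $(1-a^2-b^2)/(1-a^2)$. Otherwise it is attained at $x=1+a$ and equals $2(1-b)/(1+a)$.

For \eqref{im}, formulas \eqref{gamma} and \eqref{Q} show that $1-\Gamma$ has the sign of $\tau(1-b^2)+Q_*$. For \eqref{ex}, they give $\Gamma>1$ when $\tau(1-b^2)>Q_*$. When $\tau(1-b^2)<Q_*$ they give $\sqrt{\Pi_-(x)}<|1-\tau bx|$ for all $x$. The same holds for every smaller $\tau>0$, so $1-\tau bx$ is positive by continuity, and $\Gamma<1$. Substituting the value of $Q_*$ proves Theorem \ref{t1}(a); note that $\alpha_I<0$ when $a+b\le1$.

Next let $\xi_t=\nabla_\lambda\ln p(X_t|\lambda_t^*)$ and $S_t=S(\lambda_t)$. By Remark \ref{fisher}, $S_t\in\mathcal S$ and $\|\xi_t\|_{\Ltwo}\le\sqrt{dL}$. Averaging the Hessian along a segment gives $\bar H_t\in\mathcal H$ such that $\lambda_{t+1}-\lambda_t^*$ equals
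\[
M(S_t,\bar H_t)(\lambda_t-\lambda_t^*)+\alpha S_t\xi_t
\qquad\text{or}\qquad
M(S_t,\bar H_t)(\lambda_t-\lambda_t^*+\alpha S_t\xi_t),
\]
for \eqref{ex} and \eqref{im} respectively. Therefore
\[
\|\lambda_{t+1}-\lambda_t^*\|_{\Ltwo}\le\Gamma\|\lambda_t-\lambda_{t-1}^*\|_{\Ltwo}+\Gamma K+\max\{1,\Gamma\}\,\alpha s_+\sqrt{dL}.
\]
Iterating proves Theorem \ref{t1}(b) and the upper bound in (c).

\subsection{The recursions in polar coordinates}\label{s2}

In model \eqref{model} the score is
\begin{equation}\label{score}
\nabla_\lambda\ln p(X|\lambda)=\ell(Z-\lambda)+(L-\ell)\big(Y-\langle u(Z),\lambda\rangle\big)u(Z),
\end{equation}
so $\mathcal I(\lambda)=\ell I_d+(L-\ell)\E_\lambda[u(Z)u(Z)^\top]$, a continuous function of $\lambda$. Both $\mathcal I$ and the Hessian are block diagonal, and the first two coordinates of $\lambda_t$ evolve on their own. We may therefore take $d=2$.

Identify $\R^2$ with $\mathbb C$, regard matrices as real-linear maps, and write $\mathbf 1$ for the vector $(1,0)$ and $v\wedge w=\im(\bar vw)$. Let
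\[
H_\phi v:=h(v+ae^{2i\phi}\bar v).
\]
This matrix has eigenvalue $L$ along $e^{i\phi}$ and eigenvalue $\ell$ along $ie^{i\phi}$. The score of $X_t$ at $\lambda$ is $W_t-H_{\beta+\arg Z_t}\lambda$, where $W_t=\ell Z_t+(L-\ell)Y_tu(Z_t)$. Both recursions thus take the form
\begin{equation}\label{affine}
\lambda_{t+1}=M\big(S(\lambda_t),H_{\beta+\arg Z_t}\big)\lambda_t+C_tW_t,
\end{equation}
where the matrices $C_t$ and $C_t^{-1}$ are bounded by a deterministic constant.

Rotating $\lambda$ conjugates $S(\lambda)$ by the same rotation. Moreover, as $r\to+\infty$ on the real axis,
\[
S(r)\to S_\infty:=\psi(H_\beta),\qquad S_\infty v=s(v-be^{2i\beta}\bar v).
\]
On the path \eqref{circle} define the radius, the phase and the angular noise by
\[
r_t=|\lambda_t|,\qquad\phi_t=\omega t+\beta-\arg\lambda_t,\qquad\eta_t=\arg Z_t-\omega t\in(-\pi,\pi],
\]
all angles being taken modulo $2\pi$. The pairs $(\eta_t,|W_t|)$ are i.i.d., with a law that does not depend on $\omega$. The variable $|W_t|$ is integrable and unbounded. The variable $\eta_t$ has a symmetric density and tends to $0$ in probability as $R\to\infty$.

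Set $G(\phi):=M(S_\infty,H_\phi)\mathbf 1$. When $\lambda_t\neq0$, dividing \eqref{affine} by $\lambda_t$ gives
\begin{equation}\label{polar}
r_{t+1}=r_t\,|G(\phi_t+\eta_t)+\varepsilon_t|,\qquad
\phi_{t+1}=\phi_t+\omega-\arg\big(G(\phi_t+\eta_t)+\varepsilon_t\big),
\end{equation}
the second identity holding if $r_{t+1}>0$. Here
\begin{equation}\label{eps}
|\varepsilon_t|\le\sigma(r_t)+C|W_t|/r_t
\end{equation}
for a constant $C$ and a deterministic function $\sigma$ that decreases to $0$ at infinity.

Finally, given the past, $\lambda_{t+1}$ has full support. To see this, fix $\lambda$ and $w$. With positive probability $Z_t$ is close to $\lambda+w/\ell$ and $Y_t$ is close to $\langle u(Z_t),\lambda\rangle$, and then the score \eqref{score} at $\lambda$ is close to $w$. To approach a target $v$, take $w=(\alpha S(\lambda_t))^{-1}(v-\lambda_t)$, with $\lambda=\lambda_t$ for \eqref{ex} and $\lambda=v$ for \eqref{im}.

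\subsection{Phase locking and the proof of Theorem \ref{t1}(c)}\label{s3}

\begin{lemma}\label{lock}
Let $\beta\notin\frac\pi2\mathbb Z$ and let $\phi_0$ maximize $|G|$. For either recursion and every $\alpha>0$, the number $\theta:=(\arg G)'(\phi_0)$ lies in $(0,2)$.
\end{lemma}

\begin{proof}
Write $g=|G(\phi_0)|>0$. At $\phi_0$ the derivative of $|G|$ vanishes, so $G'=i\theta G$ there.

\emph{Explicit recursion.} Here $G(\phi)=z_0-\alpha haS_\infty e^{2i\phi}$ with $z_0=1-\alpha hS_\infty\mathbf 1$. The hypothesis on $\beta$ makes $S_\infty\mathbf 1$ non-real, so $z_0\ne0$. Since $G''=-4(G-z_0)$, the second order condition $|G'|^2+\langle G,G''\rangle\le0$ at $\phi_0$ becomes
\[
\theta^2g^2\le4\langle G,G-z_0\rangle.
\]
We also have
\[
\theta\langle G,G-z_0\rangle=(G-z_0)\wedge G'=2(\alpha ha)^2\det S_\infty>0.
\]
Together these give $\theta>0$. Next, $|2z_0-G(\phi_0)|=|G(\phi_0+\pi/2)|\le g$ implies $\langle G,z_0\rangle\ge|z_0|^2>0$. Hence $\theta^2g^2<4g^2$.

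\emph{Implicit recursion.} Put $y=S_\infty^{-1}\mathbf 1$, $B=S_\infty^{-1}+\alpha hI_2$, $n=\alpha ha$, $Jv=e^{2i\phi}\bar v$ and $N=B+nJ$. Then $NG=y$, $N\succ0$ and $B\succ nI_2$. Differentiating $NG=y$ at $\phi_0$ gives
\begin{equation}\label{diff}
\theta N(iG)=-2n\,iJG=2nJ(iG).
\end{equation}
Thus $\theta B(iG)=(2-\theta)nJ(iG)$. Taking norms shows that $\theta\ne0$ and $|\theta|<|2-\theta|$, so $\theta<1$.

To find the sign, note that the range of $G$ is exactly the zero set of $\Theta(v)=|y-Bv|^2-n^2|v|^2$. By maximality, the function $x\mapsto\Theta(xG(\phi_0))$ has no zero for $x>1$. It vanishes at $x=1$ and tends to $+\infty$, so its derivative at $1$ is non-negative. By \eqref{diff}, this derivative is
\[
-2n\langle JG,NG\rangle=\theta\,(NG)\wedge N(iG)=\theta g^2\det N.
\]
Hence $\theta>0$.
\end{proof}

The extremal matrices of Section \ref{s1} have the form $H=H_\phi$ and $S=\psi(H_\beta)$. Rotating a maximizing vector to $\mathbf 1$ shows that $\Gamma=\max_{\beta,\phi}|G(\phi)|$. Fix $1<\gamma<\gamma'<\Gamma$. By continuity there is $\beta\notin\frac\pi2\mathbb Z$ with $\max|G|>\gamma'$. Let $\phi_0$ be a maximizer and choose
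\[
\omega=\arg G(\phi_0).
\]
The map $\phi\mapsto\phi+\omega-\arg G(\phi)$ fixes $\phi_0$, and by Lemma \ref{lock} its derivative there is $1-\theta\in(-1,1)$. So some closed interval $U$ around $\phi_0$ is mapped into its own interior and has $|G|>\gamma'$ throughout. By \eqref{polar} and compactness, there is $\delta>0$ such that
\begin{equation}\label{trap}
\phi_t\in U,\quad|\eta_t|\le\delta,\quad|\varepsilon_t|\le\delta
\quad\Longrightarrow\quad\phi_{t+1}\in U,\quad r_{t+1}\ge\gamma'r_t.
\end{equation}
Choose $R$, and then $w$, so large that $p_0:=\P(|\eta_t|\le\delta,\ |W_t|\le w)>\gamma/\gamma'$. Then choose $r_*$ with $\sigma(r_*)+Cw/r_*\le\delta$. By full support, the event $\{r_2\ge r_*,\ \phi_2\in U\}$ has probability $p_1>0$. Independence, \eqref{eps} and \eqref{trap} now give
\[
\E[r_{2+k}]\ge p_1r_*(p_0\gamma')^k,\qquad k\ge0.
\]
Since $p_0\gamma'>\gamma$ and the path is bounded, Theorem \ref{t1} is proved. \qed

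\begin{remark}\label{open}
This argument gives $\E[r_t]\to\infty$ on a suitable circle whenever $\beta\notin\frac\pi2\mathbb Z$ and $\max|G|>1$. It only needs the path to follow that circle from some time on. The conditions on $U$ are strict, so the same $\omega$, $\delta$ and $R$ can be used for all learning rates in a neighbourhood of $\alpha$.
\end{remark}

\subsection{Almost sure divergence: proof of Theorem \ref{t2}(a)}\label{s4}

\emph{The averaged motion.} Let $Z\sim\mathcal N(R,\ell^{-1}I_2)$ and $\eta=\arg Z$, so that $\eta$ has the law of $\eta_t$. Given $|Z|$, the density of $\eta$ is proportional to $e^{\ell R|Z|\cos\eta}$. Integrating by parts, and then averaging $1/z$ over circles centred at $R$, we get
\[
\E[\sin^2\eta]=\E\Big[\frac{\cos\eta}{\ell R|Z|}\Big]=\frac{\re\E[1/Z]}{\ell R}=\frac{\P(|Z-R|<R)}{\ell R^2}<\frac1{\ell R^2}.
\]
Thus $\chi:=\E[e^{2i\eta}]=1-2\E[\sin^2\eta]$ satisfies $a\chi>\sqrt{1-b^2}$.

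Put $\mathcal E(\phi)=S_\infty H_\phi\mathbf 1$. For both recursions, $\ln G=-\alpha\mathcal E+O(\alpha^2)$ uniformly in $\phi$ as $\alpha\to0$. The curve
\[
\mathcal E_0(\phi):=\E[\mathcal E(\phi+\eta)]=hS_\infty(1+a\chi e^{2i\phi})
\]
is a non-degenerate ellipse traversed counterclockwise. Let $\phi_0$ now denote the parameter of its leftmost point. We have $\re\mathcal E_0=hs\langle1-be^{2i\beta},1+a\chi e^{2i\phi}\rangle$ and $\cos2\beta=b$, so
\begin{equation}\label{left}
\re\mathcal E_0(\phi_0)=hs\big(1-b^2-a\chi\sqrt{1-b^2}\big)<0.
\end{equation}
Define $\nu=-\im\mathcal E_0(\phi_0)$ and
\[
P=-\re\mathcal E_0,\qquad T=\nu+\im\mathcal E_0,\qquad V(\phi)=\E\big[(\nu+\im\mathcal E(\phi+\eta))^2\big].
\]
Then $P(\phi_0)>0$, and $V>0$ because $\eta$ has a density. Modulo $\pi$, the function $T$ has exactly two zeros: $\phi_0$, where $T'<0$, and a point $\phi_u$, where $T'>0$.

\emph{A Lyapunov function.} Since $T$ takes both signs, there is a smooth, positive, $\pi$-periodic weight $w$ such that
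\[
f'(\phi)=w(\phi)T(\phi)\sin^2(\phi-\phi_0)
\]
defines a $\pi$-periodic function $f$. We have $f''(\phi_0)=0$ and $f''(\phi_u)>0$. After multiplying $w$ by a large constant, $P+\frac12Vf''$ is positive at both $\phi_0$ and $\phi_u$.

Take $\omega=\nu\alpha$. By \eqref{polar}, the increment of $\ln r_t+f(\phi_t)/\alpha$ is $\Delta(\phi_t,\eta_t,\varepsilon_t)$, where
\[
\Delta(\phi,\eta,\varepsilon)=\ln|G(\phi+\eta)+\varepsilon|+\frac{f\big(\phi+\omega-\arg(G(\phi+\eta)+\varepsilon)\big)-f(\phi)}{\alpha}.
\]
For $\varepsilon=0$ the phase moves by $\alpha(\nu+\im\mathcal E(\phi+\eta))+O(\alpha^2)$. Taylor's formula therefore gives, for small $\alpha$ and a constant $C_0$ independent of $\alpha$ and $\phi$,
\[
\E[\Delta(\phi,\eta,0)]\ge Tf'+\alpha\Big(P+\tfrac12Vf''-C_0|f'|\Big)-C_0\alpha^2.
\]
The term $Tf'$ is non-negative. The bracket exceeds some $4c>0$ on an open neighbourhood of the zeros of $T$, and outside that neighbourhood $Tf'$ is bounded away from zero. Hence there is $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the function $G$ does not vanish and
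\begin{equation}\label{lyap}
\min_\phi\E[\Delta(\phi,\eta,0)]>3\mu,\qquad\mu:=c\alpha.
\end{equation}

\emph{Escape to infinity.} Fix such an $\alpha$. Choose $\delta>0$ so that $|\Delta(\phi,\eta,\varepsilon)-\Delta(\phi,\eta,0)|\le\mu$ whenever $|\varepsilon|\le\delta$. Let $\mathcal F_t$ be the sigma-algebra generated by $X_1,\dots,X_t$. The function $\Delta(\cdot,\cdot,0)$ is bounded. So \eqref{lyap}, the Azuma--Hoeffding inequality, Markov's inequality and a union bound give a constant $c_1$ with the following property. For each $t$, with probability at least $1/2$ given $\mathcal F_{t-1}$, we have for all $k\ge0$
\[
\sum_{j=0}^{k-1}\Delta(\phi_{t+j},\eta_{t+j},0)\ge2\mu k-c_1,\qquad|W_{t+k}|\le c_1e^{\mu k}.
\]
Put $c_2=c_1+(\max f-\min f)/\alpha$ and choose $r_*$ with $\sigma(r_*e^{-c_2})+Cc_1e^{c_2}/r_*\le\delta$. If $r_t\ge r_*$, then on the event above an induction using \eqref{eps} yields
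\[
r_{t+k}\ge r_*e^{\mu k-c_2}\quad\text{and}\quad|\varepsilon_{t+k}|\le\delta\qquad\text{for all }k\ge0.
\]
If $r_t<r_*$, then $r_{t+1}\ge r_*$ with conditional probability at least some fixed $p_2\in(0,1]$. This follows from \eqref{affine}, since $|W_t|$ is unbounded.

Thus the event $\mathcal D=\{\liminf_tt^{-1}\ln r_t\ge\mu\}$ satisfies $\P(\mathcal D|\mathcal F_{t-1})\ge p_2/2$ for every $t$. L\'evy's zero-one law gives $\P(\mathcal D)=1$. \qed

This argument too only needs the path to follow the circle from some time on. Moreover, \eqref{lyap} persists for nearby learning rates when $\omega$ and the function $f/\alpha$ are held fixed.

\subsection{One path for all learning rates: proof of Theorem \ref{t2}(b)}

Say that a circular path \emph{defeats} $\alpha$ if $\E[r_t]\to\infty$ in \eqref{ex} for every $\lambda_1$ and every path that eventually coincides with it. Let $R$ and $\alpha_0$ be as in part (a), and put $\alpha_1=\max\{\alpha_0,3/(\ell s_-)\}$.
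\begin{itemize}
\item Each $\alpha\le\alpha_0$ has a neighbourhood defeated by one circle of radius $R$, by Section \ref{s4} and Fatou's lemma.
\item By \eqref{left}, $\re\mathcal E$ is negative somewhere, so $\max|G|=\max|1-\alpha\mathcal E|>1$ for all $\alpha>0$. By Remark \ref{open} and compactness, $[\alpha_0,\alpha_1]$ is covered by finitely many intervals, each defeated by one circle.
\item For $\alpha\ge\alpha_1$ we have $|G|\ge2$ everywhere. Then \eqref{trap} holds with $\gamma'=3/2$ and $\delta=1/2$, with no restriction on $\phi_t$ or $\eta_t$. So any circle of radius $R$ defeats $\alpha$.
\end{itemize}
Hence $(0,\infty)$ is a union of compact intervals $\mathcal J_1,\mathcal J_2,\dots$, each defeated by one circle, and the radii of these circles are bounded. List the intervals so that each occurs infinitely often.

Set $t_0=0$. Suppose the path has been defined up to time $t_{n-1}$, and continue it along the circle that defeats $\mathcal J_n$. For fixed data, $\lambda_t$ is continuous in $(\alpha,\lambda_1)$. By Fatou's lemma the sets
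\[
\{(\alpha,\lambda_1):\E[r_t]>n\},\qquad t>t_{n-1},
\]
are therefore open. They cover the compact set $\mathcal J_n\times\{|\lambda_1|\le n\}$. Let $t_n$ be the largest index in a finite subcover, and keep the path up to time $t_n$. Later choices do not affect $r_t$ for $t\le t_n$. The resulting path is bounded, and $\limsup_t\E[r_t]=\infty$ for all $(\alpha,\lambda_1)$. \qed

\subsection{Matrix learning rates: proof of Theorem \ref{t2}(c)}

We return to $\R^d$. Rotational symmetry is no longer available. We first construct a diverging orbit, and then a model whose Fisher information steers the estimate along it.

\emph{The orbit.} By \eqref{left}, there are $S\in\mathcal S$, $H\in\mathcal H$ and a unit vector $v$ with $\langle v,SHv\rangle<0$. Moving $S$ towards $sI_d$, we obtain $\langle v,SHv\rangle=0$ with the spectrum of $S$ inside $(s_-,s_+)$. Put $y=\|SHv\|>0$. For any orthonormal pair $v',w'$, orthogonal conjugates $S',H'$ of $S,H$ satisfy $S'H'v'=yw'$.

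Start from a unit vector $v_1$. Choose such conjugates $S_k,H_k$ and unit vectors $w_k\perp v_k$ so that
\[
v_{k+1}:=v_k-AS_kH_kv_k=v_k-y\|v_k\|Aw_k,
\]
with the sign of $w_k$ fixed by $\langle v_k,Aw_k\rangle\le0$. Then $\|v_{k+1}\|\ge g\|v_k\|$, where $g=(1+y^2\|A^{-1}\|^{-2})^{1/2}>1$.

For $z$ near $v_k$, put $x=H_kz$, $e=(A^{-1}-S_kH_k)(z-v_k)$ and
\[
\Sigma_k(z)=S_k+\frac{ex^\top+xe^\top}{\|x\|^2}-\frac{\langle e,x\rangle xx^\top}{\|x\|^4}.
\]
This matrix is symmetric and $\Sigma_k(z)x=S_kx+e$, so
\begin{equation}\label{steer}
z-A\Sigma_k(z)H_kz=v_{k+1}.
\end{equation}
Let $U_k(\delta)$ be the open ball with centre $v_k$ and radius $\delta\|v_k\|$. On $U_k(1/2)$, the map $\Sigma_k$ is Lipschitz in $z/\|v_k\|$ with a constant independent of $k$, and $\Sigma_k(v_k)=S_k$. Fix $\delta<1/4$ so small that the balls $U_k(2\delta)$ are disjoint and $\Sigma_k\in\mathcal S$ on $U_k(2\delta)$.

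\emph{The model.} Let $\delta'\in(0,1/2)$ be small and let $H^{(1)},\dots,H^{(n)}$ be a $\delta'$-net of $\mathcal H$. Choose $n$ disjoint balls, with centres $z_1,\dots,z_n$, inside $\{\|z\|<\delta'\}$. For a large scale $r$, define $F:\R^d\to\mathcal H$ by
\[
F(rz)=\begin{cases}\psi^{-1}(\Sigma_k(z))&\text{if }z\in U_k(2\delta),\\ H^{(j)}&\text{if $z$ is in the ball centred at }z_j,\\ \ell I_d&\text{otherwise.}\end{cases}
\]
Let $X=(Z,Y)$ with
\[
Z\sim\mathcal N(\lambda,\ell^{-1}I_d),\qquad Y\,|\,Z\sim\mathcal N\big((F(Z)-\ell I_d)^{1/2}\lambda,I_d\big).
\]
The negative log-likelihood has Hessian $F(Z)$, and $\mathcal I(\lambda)=\E_\lambda[F(Z)]$. Take $\lambda_t^*=rz_{j(t)}$, where $\|H^{(j(t))}-H_t\|\le\delta'$. This path is bounded.

As $r\to\infty$, uniform continuity of $\psi$ on $\mathcal H$ and of $\psi^{-1}$ on $\mathcal S$ gives $\|S(rz)-\Sigma_k(z)\|\to0$, uniformly in $k$ and $z\in U_k(\delta)$. With $\xi_t$ the score at $\lambda_t^*$, the independent events
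\[
\mathcal G_t=\{F(Z_t)=H^{(j(t))},\ \|\xi_t\|\le\delta'r\}
\]
have probability tending to one, uniformly in $t$. Fix $r$ so that $\|S(rz)-\Sigma_k(z)\|\le\delta'$ on every $U_k(\delta)$ and $p_0:=\inf_t\P(\mathcal G_t)>1/g$.

Suppose that $z=\lambda_t/r\in U_t(\delta)$ and that $\mathcal G_t$ occurs. Then
\[
\lambda_{t+1}/r=z+AS(rz)\big(\xi_t/r-H^{(j(t))}(z-z_{j(t)})\big).
\]
By \eqref{steer}, this point lies within $C\delta'\|v_t\|$ of $v_{t+1}$, where $C$ depends only on $A$, $L$ and $s_+$. We may take $\delta'<\delta/C$ from the start, and then $\lambda_{t+1}/r\in U_{t+1}(\delta)$. As in Section \ref{s2}, $\lambda_2$ has full support, so $p_1:=\P(\lambda_2/r\in U_2(\delta))>0$. We conclude that $\E\|\lambda_{2+k}\|\ge p_1(1-\delta)r(p_0g)^k$ for all $k\ge0$. \qed

\subsection{Slow drift and exponential families: proof of Theorem \ref{t3}}

Write $\mathcal L_x=-\ln p(x|\cdot)$ and
\[
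\mathcal B_x(\theta,\lambda)=\mathcal L_x(\lambda)-\mathcal L_x(\theta)-\langle\nabla\mathcal L_x(\theta),\lambda-\theta\rangle.
\]
This quantity lies between $\frac\ell2\|\lambda-\theta\|^2$ and $\frac L2\|\lambda-\theta\|^2$. Its mean $D(\theta,\lambda)=\E_\theta[\mathcal B_X(\theta,\lambda)]$ is the Kullback--Leibler divergence. As a function of $\lambda$, $D$ has Hessian in $\mathcal H$ and minimum $0$, so $\|\nabla_\lambda D\|^2\ge2\ell D$.

A convex function with $L$-Lipschitz gradient satisfies $\|\nabla\mathcal L_x(\lambda)-\nabla\mathcal L_x(\theta)\|^2\le2L\mathcal B_x(\theta,\lambda)$; see \cite[Theorem 2.1.5]{Nesterov}. With Remark \ref{fisher}, this gives $\E_\theta\|\nabla\mathcal L_X(\lambda)\|^2\le4LD+2dL$. Put $\epsilon=\alpha\ell s_-$. Taylor's formula and the restriction on $\alpha$ yield
\begin{align}
\E[D(\lambda_t^*,\lambda_{t+1})\,|\,\lambda_t]
&\le(1-2\epsilon+2\alpha^2s_+^2L^2)D(\lambda_t^*,\lambda_t)+\alpha^2s_+^2dL^2\nonumber\\
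&\le(1-\epsilon)D(\lambda_t^*,\lambda_t)+\alpha^2s_+^2dL^2.\label{descent}
\end{align}
Now let $\|\theta'-\theta\|\le K$. Then
\begin{align*}
D(\theta',\lambda)&=\E_{\theta'}[\mathcal B_X(\theta,\lambda)]+\langle\E_{\theta'}[\nabla\mathcal L_X(\theta)],\lambda-\theta\rangle+D(\theta',\theta)\\
&\le\E_{\theta'}[\mathcal B_X(\theta,\lambda)]+LK\sqrt{2D(\theta,\lambda)/\ell}+LK^2/2.
\end{align*}
In a canonical exponential family $\mathcal B_x$ does not depend on $x$, so the first term equals $D(\theta,\lambda)$. In general, Pinsker's inequality bounds the total variation distance between $p(\cdot|\theta)$ and $p(\cdot|\theta')$ by $K\sqrt L/2$. Under the hypothesis on $K$, the first term therefore exceeds $D(\theta,\lambda)$ by at most
\[
\frac{K\sqrt L}2\cdot\frac{L-\ell}2\|\lambda-\theta\|^2\le\frac{K\sqrt L(\kappa-1)}2D(\theta,\lambda)\le\frac\epsilon2D(\theta,\lambda).
\]
In both cases Young's inequality gives
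\[
D(\theta',\lambda)\le\Big(1+\frac{3\epsilon}4\Big)D(\theta,\lambda)+\frac{2L^2K^2}{\ell\epsilon}+\frac{LK^2}2.
\]
Apply this with $\theta=\lambda_{t-1}^*$, $\theta'=\lambda_t^*$ and $\lambda=\lambda_t$, and combine it with \eqref{descent}. Since $(1-\epsilon)(1+3\epsilon/4)<1$, the sequence $\E[D(\lambda_t^*,\lambda_{t+1})]$ is bounded. The theorem follows from $D(\theta,\lambda)\ge\frac\ell2\|\lambda-\theta\|^2$. \qed

\end{document}
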